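# On efficient estimation in regression models when one of many estimates has small bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a bounded regression function and errors that are independent of the covariate and have mean zero, finite variance and an unknown density with finite Fisher information. The general construction of efficient estimates in Schick (1993) needs a regression estimate that converges faster than $n^{-1/4}$. We replace it by a list of $M$ estimates, each based on $p$ observations and subject to two second moment bounds. Some unknown member of the list must have bias $o(n^{-1/4})$, at a known rate. If $(p+L)L=o(n)$, where $L=\log(nM)$, then an estimate of least squares type with a consistently estimable weight function can be corrected to have the efficient expansion. A bias of order $n^{-1/4}$ does not suffice, and for $M\ge n$ the condition on $p$ and $M$ cannot be weakened. As an application, let the regression function depend on the first of $D$ covariates and on $d-1\ge1$ unknown others, with Hölder smoothness $s>d/4$ and marginal design densities bounded above and below. Its integral over a half cube can be estimated efficiently, uniformly over this model and for every error distribution as above, if and only if $\log D=o(n^{\min\{1/2,\,1-d/(4s)\}})$.

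*Key words and phrases.* Nonparametric regression, efficient influence function, undersmoothing, estimator selection, contiguity.

## 1. Introduction

Suppose we observe $n$ independent copies of a pair $(Y,Z)$ satisfying

$$Y=\varrho(Z)+\varepsilon. \tag{1.1}$$

The covariate $Z$ is a random vector with distribution $G$. The error $\varepsilon$ is independent of $Z$ and has an unknown distribution $F$ with mean zero. We want efficient estimates of smooth characteristics of $(\varrho,G)$, such as $\int h\varrho\,dG$ and $\int\varrho^2\,dG$. Unless $F$ is normal, the efficient influence function is typically nonlinear in $\varepsilon$. Replacing errors by residuals then creates a bias of the order of the mean squared error of the regression estimate.

For this reason Condition R in the main theorem of Schick (1993), his Theorem 5.3, asks for a regression estimate with rate $n^{-\alpha}$, $\alpha>1/4$. The same barrier appears in the general theory of cross-fitting [Chernozhukov et al. (2018)], and Ritov and Bickel (1990) showed that information bounds need not be attainable without smoothness. Schick (1996), Bhattacharya and Zhao (1997), Forrester, Hooper, Peng and Schick (2003) and Yu, Mammen and Park (2011) give further constructions, directed at partly linear and related models. Slower rates can be handled for certain functionals by higher order corrections or by undersmoothing. See Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), Liu, Mukherjee, Newey and Robins (2017) and Newey and Robins (2018). These methods work with one given linear approximation space, or with a short list of such spaces.

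We treat the case in which the rate is slow and the right method of approximation is also unknown. It may be one of exponentially many, as happens when the relevant covariates or an inner transformation have to be found. We start from $M$ estimates, not necessarily linear, each based on $p$ observations. They need only have bounded second moments, and their linear functionals must have variance $O(1/p)$. One of them must have bias $o(n^{-1/4})$, at a known rate. Theorem 3.2 shows that this can take the place of Condition R whenever

$$(p+L)L=o(n),\qquad L=\log(nM). \tag{1.2}$$

For a list of nonrandom functions, (1.2) is the entropy condition $\log M=o(\sqrt n)$ that lies behind the rate $n^{-1/4}$. For a single undersmoothed estimate it is $p\log n=o(n)$. Corollary 4.3 shows that (1.2) is the exact trade-off between these extremes when $M\ge n$.

The main difficulty is to select an estimate for its bias. Selection by mean squared error guarantees a squared bias only of order $p/n$, which may be far larger than $n^{-1/2}$. Proposition 3.4 achieves the order $(\sqrt{pL}+L)/n$, up to a factor due to sample splitting. This order appears in Laurent and Massart (2000), the closest earlier work. They estimate a squared norm by selecting among linear subspaces in a Gaussian model with known variance. Here the estimates are arbitrary, $G$ and $F$ are unknown, and only second moments are available.

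Our selection rule trims rows and columns from a matrix of block statistics. Its analysis uses an inequality of Talagrand (1995), applied to trimming as in Ledoux and Talagrand (1991), and blocking and symmetrization as in Lugosi and Mendelson (2019). The subsequent bias correction estimates a Taylor polynomial by $U$-statistics, a device used by Zhou, Li and Zhang (2021) and, with logarithmic degree, by Chang and Kuchibhotla (2026). The score is estimated by the criterion of Cox (1985) from a small part of the sample, as in Bickel (1982).

Our theorem does not contain every case of Schick's. We assume a bounded regression function and errors with mean zero and finite variance, as he does in his Sections 7 to 9. We also split the sample, which he avoids, and we make no claim of computational efficiency.

The paper falls into three parts. Sections 2 and 3 give the efficiency criterion and the construction. Section 4 shows that the rates are needed. Section 5 applies these results to nonparametric models. The propositions of Section 3 are proved in Section 6.

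NOTATION. The inner product and norm of $L_2(G)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\bar v=\int v\,dG$. The letter $C$ denotes finite constants that do not depend on $n$ and may change from line to line. Dependence on $n$ is mostly suppressed, and inequalities are asserted for large $n$.

## 2. The efficiency criterion

Let $\mathfrak F_0$ be the set of distributions with mean zero, finite variance $\sigma^2$ and an absolutely continuous density $f$ for which $J=\int\ell^2\,dF<\infty$, where $\ell=-f'/f$. By Theorem 3.11 and Remark 3.13(a) of Schick (1993), an estimate of a smooth real functional is efficient in this error model if

$$\hat\chi_n=\frac1n\sum_{j=1}^n\Big(q(Z_j)+(v(Z_j)-\bar v)\frac{\ell(\varepsilon_j)}J+\bar v\varepsilon_j\Big)+o_P(n^{-1/2}), \tag{2.1}$$

where $q$ and $v$ are determined by the functional and the model. Taken coordinatewise, (2.1) is the conclusion (5.1) of his Theorem 5.3 for errors with mean zero.

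In the nonparametric model, the functional $\int h\varrho\,dG$ has $q=h\varrho$ and $v=h$. The same holds in a smaller regression model if $h$ and $1$ lie in the closure of the directions in which $\varrho$ can be varied. The functional $\int\varrho^2\,dG$ has $q=\varrho^2$ and $v=2\varrho$ in the nonparametric model. We always use these choices for these two functionals.

We keep $F$ fixed, but allow $\varrho$, $G$, $q$, $v$ and the dimension of $Z$ to depend on $n$. We say that (2.1) holds *uniformly* over sets $\mathscr P_n$ of pairs $(\varrho,G)$ if it holds along every sequence taken from these sets.

## 3. Construction of efficient estimates

**3.1 ASSUMPTION.** The distribution $F$ belongs to $\mathfrak F_0$, and $\sup|\varrho|$ and $\|v\|$ are bounded in $n$.

Let $\hat r_1,\dots,\hat r_M$ be estimates of $\varrho$, each a measurable function of $z$ and of $p$ observations. Write $\Delta_m=E\hat r_m-\varrho$ for their biases, and let $L=\log(nM)$.

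**CONDITION B.** There are a constant $C_0$ and known positive numbers $\eta=\eta_n\to0$ such that

$$E\,\hat r_m(z)^2\le C_0\quad\text{for all }m\text{ and }z, \tag{B1}$$

$$\operatorname{Var}\langle e,\hat r_m\rangle\le C_0\|e\|^2/p\quad\text{for all }m\text{ and }e\in L_2(G), \tag{B2}$$

$$\min_m\|\Delta_m\|^2\le C_0\eta\, n^{-1/2}, \tag{B3}$$

$$(p+L)L\le C_0\eta\, n. \tag{B4}$$

Put $K=\lceil\log(1/\eta)\rceil$. Set aside four disjoint subsamples of size $n_0=\lfloor n/K\rfloor$. The other $N=n-4n_0$ observations form the main sample, and $\mathbb P_N$ denotes the average over it.

**CONDITION S.** There is an estimate $\hat v$, based on the first three subsamples, with $|\hat v|\le K$ and $\|\hat v-v\|=o_P(1)$.

**CONDITION T.** There is an estimate of least squares type, that is, one satisfying

$$\tilde\chi_n=\frac1n\sum_{j=1}^n\big(q(Z_j)+v(Z_j)\varepsilon_j\big)+o_P(n^{-1/2}).$$

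The last two conditions play the roles of Schick's Conditions S and T. For the functionals of Section 2 they follow from Condition B; see Lemma 5.1. The construction has three steps.

*Selection.* For a $4k\times4k$ matrix $A$ and index sets $I$ and $I'$, let

$$|A|_{I,I'}=\max\Big\{\sum_{i\in I}\sum_{j\in I'}x_iy_jA_{ij}:\ |x_i|\le1,\ |y_j|\le1\Big\}.$$

Let $\hat\theta(A)$ be the smallest real $t$ that minimizes

$$\min\{|A-t|_{I,I'}:\ I\text{ and }I'\text{ have }3k\text{ elements}\},$$

where $t$ is subtracted from every entry.

Now let $k=\lceil3L\rceil$ and $b_1=\lfloor n_0/(12kp)\rfloor$. Take $12k$ disjoint blocks of $b_1p$ observations from the first subsample. Block $i$ yields $b_1$ independent copies of $\hat r_m$, whose average we call $\hat r_{m,i}$. For each pair $(m,m')$ and $i,j\le4k$, put

$$A^{m,m'}_{ij}=\frac1{b_1p}\sum_{(Y,Z)\text{ in block }8k+j}(\hat r_{m,i}-\hat r_{m',i})(Z)\,\big[(\hat r_{m,4k+j}+\hat r_{m',4k+j})(Z)-2Y\big].$$

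Every entry has mean $\|\Delta_m\|^2-\|\Delta_{m'}\|^2$. Let $\hat m$ minimize $\max_{m'}\hat\theta(A^{m,m'})$ over $m$.

*The score.* Let $b=\lfloor n_0/p\rfloor$, and let $\tilde r$ be the average of $b$ independent copies of $\hat r_{\hat m}$ from the second subsample. Fix a sequence $t_i\le i$ that is dense in $[0,\infty)$. Let $\mathscr L_K$ consist of the functions

$$\phi(x)=\sum_{i\le K}(\alpha_i\cos t_ix+\beta_i\sin t_ix),\qquad\sum_{i\le K}(|\alpha_i|+|\beta_i|)\le K.$$

They satisfy

$$\sup|\phi^{(l)}|\le K^{l+1},\qquad l=0,1,\dots. \tag{3.1}$$

Let $\hat\ell$ minimize over $\mathscr L_K$ the average of $(\phi^2-2\phi')(Y-\tilde r(Z))$ over the third subsample.

*Bias correction.* Compute $b$ independent copies $r^1,\dots,r^b$ of $\hat r_{\hat m}$ from the fourth subsample. Put $U_0=1$ and

$$U_l(z)=\binom bl^{-1}\sum_{i_1<\dots<i_l}r^{i_1}(z)\cdots r^{i_l}(z),\qquad\phi^\#(y,z)=\sum_{l=0}^b\frac{(-1)^l}{l!}\phi^{(l)}(y)U_l(z).$$

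With $\hat J=\mathbb P_N(\hat\ell')^\#$ and $\hat v_0=\hat v-\mathbb P_N\hat v$, our estimate is

$$\hat\chi_n=\tilde\chi_n+\mathbb P_N\Big[\hat v_0(Z)\Big(\frac{\hat\ell^\#(Y,Z)}{\hat J}-Y+U_1(Z)\Big)\Big]. \tag{3.2}$$

If this is undefined, set $\hat\chi_n=\tilde\chi_n$.

**3.2 THEOREM.** *Under Assumption 3.1 and Conditions B, S and T, the estimate (3.2) satisfies (2.1).*

**3.3 REMARK.** Suppose a fixed $\varrho$, with a known bound, can be estimated in $L_2(G)$ at rate $n^{-\alpha}$ with $\alpha>1/4$. Compute such an estimate from $\lceil n^\beta\rceil$ reserved observations, where $1/(4\alpha)<\beta<1$, and truncate it at that bound. Given these observations it is a nonrandom function, and with probability tending to one Condition B holds with $M=p=1$. Thus Condition B covers the $L_2(G)$ version of the rate in Condition R. In general it does not require any $\hat r_m$ to be consistent.

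Call a sequence $X_n$ *negligible* if $K^aX_n\to0$ in probability for every $a>0$. Then $\eta$ is negligible, and by (B4) so are $1/n$ and $L/b$. Positive powers of these sequences are negligible too. Moreover,

$$bp\ge n/(2K),\qquad b_1p\ge n/(CKL),\qquad K\le C\log n. \tag{3.3}$$

Three propositions, one for each step, lead to the theorem. All are stated under Assumption 3.1 and Condition B.

**3.4 PROPOSITION.** *With probability at least $1-8n^{-2}$,*

$$\|\Delta_{\hat m}\|^2\le6\min_m\|\Delta_m\|^2+CK\frac{\sqrt{pL}+L}n.$$

*On this event $\sqrt n\,\|\Delta_{\hat m}\|^2\le CK\sqrt\eta$.*

**3.5 PROPOSITION.** *We have $\int(\hat\ell-\ell)^2\,dF=o_P(1)$.*

**3.6 PROPOSITION.** *Let $\phi$ satisfy (3.1) and let $|w|\le K$, where $\phi$ and $w$ may depend on the first three subsamples. Put $\delta=U_1-\varrho$. Then*

$$n^{1/2}\,\mathbb P_N\Big[w(Z)\Big(\phi^\#(Y,Z)-\phi(\varepsilon)+\delta(Z)\int\phi'\,dF\Big)\Big]\qquad\text{and}\qquad n^{1/4}\,\mathbb P_N[w\delta]$$

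*are negligible.*

PROOF OF THEOREM 3.2. Let $J_n=\int\hat\ell'\,dF$. Integration by parts and Proposition 3.5 give $J_n=\int\hat\ell\ell\,dF=J+o_P(1)$. Apply Proposition 3.6 with $\phi=\hat\ell'/K$ and $w=1$. Since $\mathbb P_N\hat\ell'(\varepsilon)-J_n=O_P(K^2n^{-1/2})$, we find that $n^{1/4}(\hat J-J_n)$ is negligible.

Next apply the proposition with $\phi=\hat\ell$, once with $w=\hat v$ and once with $w=1$. As $|\mathbb P_N\hat v|\le K$, its conclusions also hold with $w=\hat v_0$. Since $Y-U_1(Z)=\varepsilon-\delta(Z)$,

$$\hat\chi_n-\tilde\chi_n=\mathbb P_N\Big[\hat v_0(Z)\Big(\frac{\hat\ell(\varepsilon)}{\hat J}-\varepsilon\Big)\Big]+\frac{\hat J-J_n}{\hat J}\,\mathbb P_N[\hat v_0\delta]+o_P(n^{-1/2}).$$

The second term is a product of two factors of order $o_P(n^{-1/4})$.

For the first term, condition on everything except the errors of the main sample. Because $\mathbb P_N\hat v_0=0$, the variable $\mathbb P_N[\hat v_0(Z)(\hat\ell-\ell)(\varepsilon)]$ is conditionally centered. Its conditional variance is at most

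$$N^{-1}\,\mathbb P_N\hat v_0^2\int(\hat\ell-\ell)^2\,dF=o_P(n^{-1}).$$

So $\hat\ell$ may be replaced by $\ell$. Condition S gives $\mathbb P_N(\hat v_0-v+\bar v)^2=o_P(1)$. As $\ell(\varepsilon)$ and $\varepsilon$ are centered, another conditional variance bound lets us replace $\hat v_0$ by $v-\bar v$. We may then replace $\hat J$ by $J$, and obtain

$$\hat\chi_n-\tilde\chi_n=\mathbb P_N\big[(v(Z)-\bar v)(\ell(\varepsilon)/J-\varepsilon)\big]+o_P(n^{-1/2}).$$

This average differs from the average over all $n$ observations by a centered variable with variance $O(N^{-1}-n^{-1})=o(n^{-1})$. Condition T now gives (2.1). □

**3.7 REMARK.** The expansion of the correction term in (3.2) did not use Condition T. Under the other hypotheses, Condition T is therefore necessary as well: subtracting the correction from any estimate that satisfies (2.1) gives an estimate of least squares type.

## 4. Necessity of the rates

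In this section $G$ is uniform on $[0,1]^D$, $h(z)=\mathbf 1\{z_1\le1/2\}$, and the functional is $\int h\varrho\,dG$. The weight $v=h$ is known, and the sample mean of $h(Z)Y$ satisfies Condition T. Both $G$ and $F$ may be known to the statistician.

**4.1 ASSUMPTION.** The distribution $F\in\mathfrak F_0$ has a positive density, $\ell$ has bounded continuous derivatives of orders one to three, and $\int\ell''\,dF\ne0$.

An example is the density proportional to $\exp(-x^2/2-t\sin x)$, for small $t>0$, shifted to have mean zero.

Fix $d\ge2$ and suppose $D\ge1+(d-1)M$. Form $M$ disjoint groups of $d-1$ coordinates other than the first. Let $z^m\in[0,1]^d$ consist of $z_1$ followed by the $m$th group.

Let $\zeta$ be a smooth function with compact support in $(0,1)^d$ and $\int\zeta^2\,dx=1$, which changes sign when $x_d$ is replaced by $1-x_d$. For an even integer $a$, divide $[0,1]^d$ into cubes $Q$ of side $1/a$, and let $\zeta_Q$ be $\zeta$ transported to $Q$ without change of height. For $0<c\le1$ put

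$$\varrho_{m,\omega}(z)=cn^{-1/4}\sum_Q\omega_Q\zeta_Q(z^m),\qquad\omega_Q=\pm1,$$

where the sum is over the $a^d/2$ cubes in $\{x_1\le1/2\}$. Let $\mathscr R_n$ consist of these functions and the zero function. The proof below uses the familiar second moment method for mixtures; see Ingster and Suslina (2003).

**4.2 THEOREM.** *Suppose Assumption 4.1 holds and*

$$\limsup_n\,n^{-1}(a^d+\log M)\log(2M)>0. \tag{4.1}$$

*Then, for all sufficiently small $c$, no estimate satisfies (2.1) uniformly over $\mathscr R_n$.*

PROOF. By (4.1) we may pass to a subsequence along which

$$\min\{n/a^d,\sqrt n\}\le C\log(2M). \tag{4.2}$$

Since $\ell'$ is bounded, $|\log(f(y-t)/f(y))-t\ell(y)|\le Ct^2$. Hence $\int e^{t\ell}\,dF\le e^{Ct^2}$ for all $t$. For $|t|\le1$, the ratio $f(y-t)/f(y)$ and its first four derivatives in $t$ are bounded by $C(1+|\ell(y)|)^4e^{|\ell(y)|}$. Therefore

$$H(t,u)=\int\frac{f(y-t)f(y-u)}{f(y)}\,dy$$

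is four times continuously differentiable near the origin. As $H(t,0)=H(0,u)=1$,

$$\tfrac12\big(H(t,u)+H(-t,-u)\big)=1+Jtu+O(t^4+u^4).$$

Reflecting the last coordinate of every group within its interval of length $1/a$ preserves $G$ and changes the sign of every member of $\mathscr R_n$. Thus, for $\varrho,\varrho'\in\mathscr R_n$,

$$\int H(\varrho,\varrho')\,dG=1+J\langle\varrho,\varrho'\rangle+O(n^{-1}).$$

The inner product of $\varrho_{m,\omega}$ and $\varrho_{m',\omega'}$ is zero if $m\ne m'$. If $m=m'$, it equals $c^2n^{-1/2}a^{-d}\sum_Q\omega_Q\omega'_Q$.

Draw $(m,\omega)$ uniformly. Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to the law $P_0$ of the sample under $\varrho=0$. Using $\cosh x\le\exp(\min\{x^2/2,|x|\})$, we get

$$E_0\Lambda^2\le C\,E\exp\big(nJ\langle\varrho,\varrho'\rangle\big)\le C\Big(1+M^{-1}\exp\big(Cc^2\min\{n/a^d,\sqrt n\}\big)\Big),$$

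where $\varrho$ and $\varrho'$ are independent draws. By (4.2) this is bounded for small $c$. The mixture is then contiguous to $P_0$.

Suppose $\hat\chi_n$ satisfies (2.1) uniformly. Let $S_\varrho$ be $\sqrt n$ times the average in (2.1), computed with $\varepsilon_j=Y_j-\varrho(Z_j)$. Under the joint law of the random $\varrho$ and the sample, $\sqrt n\hat\chi_n-S_\varrho\to0$ in probability by uniformity, and $\sqrt n\hat\chi_n-S_0\to0$ in probability by contiguity. But $\varrho$ vanishes where $h$ does, so

$$S_0-S_\varrho=\frac1{2\sqrt n}\sum_{j=1}^n\Big(\frac{\ell(\varepsilon_j+\varrho(Z_j))-\ell(\varepsilon_j)}J-\varrho(Z_j)\Big).$$

Given $\varrho$, this has variance $O(n^{-1/2})$. Since $\int\varrho\,dG=0$ and $\|\varrho\|^2=c^2n^{-1/2}/2$, its mean is

$$\frac{c^2}{8J}\int\ell''\,dF+O(n^{-1/4}).$$

The limit is not zero, which is a contradiction. □

**4.3 COROLLARY.** *Let $F$ satisfy Assumption 4.1.*

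(a) *Let $p$ and $M\ge n$ be any sequences of positive integers for which (1.2) fails. There is a model in which Assumption 3.1, (B1), (B2) and Conditions S and T hold, and one of the $M$ estimates is unbiased, but no estimate satisfies (2.1) uniformly.*

(b) *If (B3) is weakened to $\min_m\|\Delta_m\|^2\le C_0n^{-1/2}$, there need not exist an estimate that satisfies (2.1) uniformly, even when $M=p=1$.*

PROOF. For (a), use $\mathscr R_n$ with $d=2$ and $a=2\lceil\sqrt p\rceil$. Then $p\le a^2\le16p$ and $L\le2\log M$, so (4.1) holds. Let $e_Q=a\zeta_Q$ and

$$\hat r_m(z)=\frac1p\sum_{i=1}^pY_i\sum_Qe_Q(Z_i^m)e_Q(z^m).$$

Let $\Pi_m$ be the projection onto the span of the orthonormal functions $e_Q(z^m)$. The mean of $\hat r_m$ is $\Pi_m\varrho$, which is $\varrho$ for one $m$ and zero for the others. Its variance at $z$ is at most $Cp^{-1}\sum_Qe_Q(z^m)^2\le C$, which gives (B1). The identity $\langle e,\hat r_m\rangle=p^{-1}\sum_iY_i(\Pi_me)(Z_i)$ gives (B2). Now apply Theorem 4.2.

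For (b), use $\mathscr R_n$ with $M=1$ and $a^d\ge n$, and take $\hat r_1=0$. □

## 5. Nonparametric models

We first verify Conditions S and T for the two functionals treated in Section 7 of Schick (1993).

**5.1 LEMMA.** *Suppose Assumption 3.1 and Condition B hold. Then Conditions S and T hold for $\int\varrho^2\,dG$, and for $\int h\varrho\,dG$ with $h$ known and uniformly bounded.*

PROOF. For the second functional, take $\hat v=h$ and the sample mean of $h(Z)Y$. For the first, let $\hat v$ be $2\tilde r$ truncated at $\pm K$. With $\tilde\delta=\tilde r-\varrho$, put

$$\tilde\chi_n=\mathbb P_N[Y(\tilde r+U_1)-\tilde rU_1]=\mathbb P_N[\varrho^2+2\varrho\varepsilon]+\mathbb P_N[\varepsilon(\tilde\delta+\delta)-\tilde\delta\delta].$$

Condition on the first subsample, on the event of Proposition 3.4. Then $\tilde\delta$ and $\delta$ are independent and identically distributed, $E\delta(z)^2\le C$, and $E\|\delta\|^2\le\|\Delta_{\hat m}\|^2+C_0/b$ is negligible. This gives Condition S. It also shows that the last average is $-\langle\tilde\delta,\delta\rangle+o_P(n^{-1/2})$. By (B2) and (3.3),

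$$E\langle\tilde\delta,\delta\rangle^2\le\|\Delta_{\hat m}\|^4+2C_0E\|\delta\|^2/(bp)=o(n^{-1}).$$

Finally, $\mathbb P_N[\varrho^2+2\varrho\varepsilon]$ differs from the average over all observations by $o_P(n^{-1/2})$. □

Now fix $d\ge2$, $s>d/4$ and $C_1>1$, and let $Z$ take values in $[0,1]^D$, where $D=D_n\ge d$. Call a set $A$ of $d$ coordinates *admissible* if it contains the first. Let $\mathscr P_n$ be the set of pairs $(\varrho,G)$ with the following properties.

1. For every admissible $A$, the vector $Z_A$ has a density between $1/C_1$ and $C_1$.
2. For some admissible $A$, $\varrho(z)=g(z_A)$, where $g$ has Hölder norm of order $s$ at most $C_1$.

**5.2 LEMMA.** *Let $F\in\mathfrak F_0$ and $p\ge2$. For every admissible $A$ there is an estimate $\hat r_A$, based on $p$ observations, that satisfies (B1) and (B2) uniformly over $\mathscr P_n$. If $A$ is the set in property 2, then $\sup|E\hat r_A-\varrho|\le Cp^{-s/d}$.*

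PROOF. Choose a unisolvent set in $(0,1)^d$ for the polynomials of degree less than $s$. Surround its points by disjoint balls, so small that any choice of one point from each ball is unisolvent with uniformly bounded Lagrange polynomials on the unit cube. Transport these balls to every dyadic cube of side $2^{-l}$, for $0\le l\le l_0=\lfloor d^{-1}\log_2p\rfloor$. Call a cube *occupied* if each of its balls contains some $Z_{i,A}$.

To define $\hat r_A(z)$, take the smallest occupied cube containing $z_A$. Interpolate the responses of the first observation in each of its balls, and evaluate the polynomial at $z_A$. If there is no such cube, put $\hat r_A(z)=0$. The conditional second moment of $\hat r_A(z)$ given the covariates is bounded, so (B1) holds.

Let $x_l=p2^{-ld}$. A level $l<l_0$ is used at $z$ only if the cube of level $l+1$ containing $z_A$ is unoccupied. Even with one observation deleted, this has probability at most $\pi_l=Ce^{-x_l/C}$. We choose $C$ so large that $\pi_{l_0}\ge1$. For the true set $A$, Taylor's theorem bounds the bias by

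$$C\sum_l2^{-ls}\pi_l+Ce^{-p/C}\le Cp^{-s/d}.$$

Write $\hat r_A=\sum_l\rho_l$, where $\rho_l$ equals $\hat r_A$ where level $l$ is used and is zero elsewhere. Let $\rho_{l,i}$ be the change in $\rho_l$ when observation $i$ is deleted. It vanishes unless $z_A$ and $Z_{i,A}$ lie in the same cube of level $l$. For $l<l_0$ it also vanishes unless the next cube containing $z_A$ is unoccupied in the reduced sample. These two events are independent, so $E\rho_{l,i}(z)^2\le C2^{-ld}\pi_l$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{Var}\langle e,\rho_l\rangle\le\sum_iE\langle e,\rho_{l,i}\rangle^2\le Cp\,2^{-2ld}\pi_l\|e\|^2=Cx_l^2\pi_l\|e\|^2/p.$$

Since $\sum_lx_l\sqrt{\pi_l}\le C$, adding standard deviations yields (B2). □

**5.3 THEOREM.** *Let $d\ge2$ and $s>d/4$, and consider the condition*

$$\log D=o\big(n^{\min\{1/2,\;1-d/(4s)\}}\big). \tag{5.1}$$

(a) *If (5.1) holds, each functional of Lemma 5.1 has an estimate, not depending on $F$, that satisfies (2.1) uniformly over $\mathscr P_n$ for every $F\in\mathfrak F_0$.*

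(b) *If (5.1) fails and $F$ satisfies Assumption 4.1, no estimate of $\int_{z_1\le1/2}\varrho\,dG$ satisfies (2.1) uniformly over $\mathscr P_n$.*

PROOF. For (a), use the estimates of Lemma 5.2, so that $L\le d\log D+\log n$. By (5.1), $L^2=o(n)$ and $n^{d/(4s)}L=o(n)$. Take $p=\lceil u_nn^{d/(4s)}\rceil$, with $u_n\to\infty$ so slowly that $pL=o(n)$. Condition B holds with $\eta=u_n^{-2s/d}+(p+L)L/n$. Lemma 5.1 and Theorem 3.2 give the result.

For (b), take $a=2\lceil n^{1/(4s)}\rceil$ and $M=\lfloor(D-1)/(d-1)\rfloor$ in Section 4. The members of $\mathscr R_n$ have Hölder norm at most $Ccn^{-1/4}a^s$, which is below $C_1$ for small $c$. The failure of (5.1) implies (4.1), so Theorem 4.2 applies. □

**5.4 REMARK.** For $d/4<s\le d/2$, the optimal rate $n^{-s/(2s+d)}$ of Stone (1982) is too slow for Condition R even when $A$ is known. Theorem 5.3 covers this whole range and determines how large $D$ may be.

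**5.5 EXAMPLE.** Let $G$ be arbitrary, $F\in\mathfrak F_0$ and $\varrho=g\circ\tau$. Suppose $\tau$ is an unknown member of a known class of measurable maps into $[0,1]$ whose metric entropy in the supremum norm is $O(\epsilon^{-\gamma})$. Suppose $g$ is an unknown Hölder function of order $s$, where

$$(1+\gamma)/4<s\le1/2.$$

We show that (2.1) is attainable for the functionals of Lemma 5.1. This includes single-index models with bounded covariates of fixed dimension and any link of Hölder order greater than $1/4$.

Let $p=\lceil n^\beta\rceil$ with $1/(4s)<\beta<1/(1+\gamma)$. Take a net $\tau_1,\dots,\tau_M$ of radius $1/p$, with $\log M\le Cp^\gamma$. Adjoin an independent uniform coordinate to $Z$, and order the covariate space cyclically by $\tau_m$, using this coordinate to break ties. Let $\hat r_m(z)$ be the response of the observation that follows $z$. Then (B1) is clear.

The $p$ observations cut the space into arcs, and the arc containing a given point has expected $G$-mass $2/(p+1)$. Deleting an observation changes $\hat r_m$ on one arc only, by a difference of two responses. The Efron–Stein and Cauchy–Schwarz inequalities therefore give (B2).

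If $\sup|\tau_m-\tau|\le1/p$, then $\sup|\varrho-g\circ\tau_m|\le Cp^{-s}$. By Jensen's inequality and exchangeability, $\|\Delta_m\|^2$ is at most the expected average of the squared increments of $\varrho$ around a cyclically ordered sample of size $p+1$. Apart from the step that closes the cycle, the increments of $\tau_m$ are nonnegative and sum to at most one. As $2s\le1$, this gives $\|\Delta_m\|^2\le Cp^{-2s}$. Since $\gamma<1$, (B3) and (B4) hold with $\eta$ a small negative power of $n$.

## 6. Proofs of the propositions

We use two published inequalities. The first is Theorem 3.1.1 of Talagrand (1995), with two control points. Let $P$ be a product probability and $\mathcal A$ an event. Outside a set of probability at most $2^{-k}P(\mathcal A)^{-2}$, a point $x$ admits $y,y'\in\mathcal A$ such that $x_i\in\{y_i,y'_i\}$ for all but at most $k$ coordinates.

The second combines symmetrization with the contraction principle [Boucheron, Lugosi and Massart (2013), Section 11.3]. For independent processes $\xi_j$ with integrable suprema over a countable set, and independent random signs $\sigma_j$,

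$$E\sup_t\sum_j|\xi_j(t)|\le\sup_t\sum_jE|\xi_j(t)|+2E\sup_t\sum_j\sigma_j\xi_j(t). \tag{6.1}$$

**6.1 LEMMA.** *Let $X_1,\dots,X_{4k}$ be random functions in $L_2(G)$ and $T_1,\dots,T_{4k}$ random linear functionals, all independent. Suppose that, for every nonrandom $e\in L_2(G)$,*

$$EX_i=\alpha,\qquad E\|X_i-\alpha\|^2\le\nu^2,\qquad\operatorname{Var}\langle e,X_i\rangle\le\lambda^2\|e\|^2,$$

$$ET_j(e)=\langle e,\beta\rangle,\qquad\operatorname{Var}T_j(e)\le\lambda^2\|e\|^2.$$

*Let $A_{ij}=T_j(X_i)$ and $\theta=\langle\alpha,\beta\rangle$. Then, with probability at least $1-2^{3-k}$,*

$$|\hat\theta(A)-\theta|\le128\lambda\big(\|\alpha\|+\|\beta\|+\lambda+2\nu/\sqrt k\big).$$

PROOF. Let $r=4k$ and $[r]=\{1,\dots,r\}$. We first bound $\mu=E|A-\theta|_{[r],[r]}$. With $V_i=X_i-\alpha$ and $S_j=T_j-\langle\cdot,\beta\rangle$,

$$A_{ij}-\theta=\langle V_i,\beta\rangle+S_j(\alpha)+S_j(V_i).$$

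The first two terms contribute at most $r^2\lambda(\|\alpha\|+\|\beta\|)$ to $\mu$.

For $x\in\{-1,1\}^r$ put $V_x=\sum_ix_iV_i$. By (6.1), applied over a countable dense subset of the unit ball,

$$E\max_x\|V_x\|=E\sup_{\|e\|\le1}\sum_i|\langle V_i,e\rangle|\le r\lambda+2E\Big\|\sum_i\sigma_iV_i\Big\|\le r\lambda+2\sqrt r\,\nu.$$

Apply (6.1) again, conditionally on the $X_i$. The contribution of the third term is

$$E\max_x\sum_j|S_j(V_x)|\le r\lambda\,E\max_x\|V_x\|+2\sum_iE\Big|\sum_j\sigma_jS_j(V_i)\Big|\le r^2\lambda^2+4r^{3/2}\lambda\nu.$$

Hence

$$\mu\le16k^2\lambda\big(\|\alpha\|+\|\beta\|+\lambda+2\nu/\sqrt k\big). \tag{6.2}$$

Next let $\Phi(I)\ge0$, for $I\subset[r]$, be a function of $r$ independent variables that depends only on those with index in $I$. Suppose $\Phi$ is increasing and subadditive in $I$. The event $\mathcal A=\{\Phi([r])\le2E\Phi([r])\}$ has probability at least $1/2$. If the variables agree on an index set with a point of $\mathcal A$, then $\Phi$ of that set is at most $2E\Phi([r])$. By Talagrand's inequality, with probability at least $1-2^{2-k}$ two such sets cover at least $3k$ indices. In that case some $I$ of size $3k$ satisfies $\Phi(I)\le4E\Phi([r])$.

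Apply this first to the $X_i$, with $\Phi(I)=E(|A-\theta|_{I,[r]}\mid X_1,\dots,X_r)$. Then fix the $X_i$ and the set $I$ so obtained, and apply it to the $T_j$, with $\Phi(I')=|A-\theta|_{I,I'}$. With probability at least $1-2^{3-k}$ we obtain sets $I$ and $I'$ of size $3k$ with $|A-\theta|_{I,I'}\le16\mu$.

By the definition of $\hat\theta(A)$, the matrix $A-\hat\theta(A)$ satisfies the same bound on some pair of sets of size $3k$. The two pairs share at least $2k$ rows and $2k$ columns. On these rows and columns the triangle inequality gives $4k^2|\hat\theta(A)-\theta|\le32\mu$. Now use (6.2). □

PROOF OF PROPOSITION 3.4. The matrix $A^{m,m'}$ has the form in Lemma 6.1, with $X_i=\hat r_{m,i}-\hat r_{m',i}$, $\alpha=\Delta_m-\Delta_{m'}$ and $\beta=\Delta_m+\Delta_{m'}$. By (B1) and (B2), the conditions on $X_i$ hold with $\nu^2=C/b_1$ and $\lambda^2=C/(b_1p)$.

For $T_j(e)$, condition on block $4k+j$. The variance of the conditional mean is at most $C\|e\|^2/(b_1p)$ by (B2). The expected conditional variance has the same bound, by (B1) and the boundedness of $E(Y^2\mid Z)$. So the lemma applies.

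By (3.3), $\lambda^2+\lambda\nu/\sqrt k\le CK(\sqrt{pL}+L)/n$. Also $M^22^{3-k}\le8n^{-2}$. Using $256\lambda x\le x^2/2+C\lambda^2$, we conclude that, with probability at least $1-8n^{-2}$, all pairs satisfy

$$\big|\hat\theta(A^{m,m'})-\|\Delta_m\|^2+\|\Delta_{m'}\|^2\big|\le\tfrac12\|\Delta_m\|^2+\tfrac12\|\Delta_{m'}\|^2+\epsilon,$$

where $\epsilon=CK(\sqrt{pL}+L)/n$. If $m_*$ minimizes $\|\Delta_m\|$, then

$$\tfrac12\|\Delta_{\hat m}\|^2-\tfrac32\|\Delta_{m_*}\|^2-\epsilon\le\hat\theta(A^{\hat m,m_*})\le\max_{m'}\hat\theta(A^{m_*,m'})\le\tfrac32\|\Delta_{m_*}\|^2+\epsilon.$$

This proves the first claim. The second follows from (B3) and (B4). □

In the remaining proofs we condition on the first subsample and work on the event of Proposition 3.4. We write $\Delta=\Delta_{\hat m}$, so that $\sqrt n\|\Delta\|^2$ is bounded by a nonrandom negligible sequence.

PROOF OF PROPOSITION 3.5. For $\phi\in\mathscr L_K$, integration by parts gives

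$$\int(\phi^2-2\phi')\,dF=\int(\phi-\ell)^2\,dF-J.$$

The function $\phi^2-2\phi'$ has Lipschitz constant at most $4K^3$, and $E\|\tilde r-\varrho\|^2\le\|\Delta\|^2+C_0/b$ is negligible. Replacing residuals by errors therefore changes the empirical criterion by $o_P(1)$, uniformly over $\mathscr L_K$.

Moreover, $\phi^2-2\phi'$ is a linear combination, with coefficients $O(K^2)$, of $O(K^2)$ fixed functions bounded by one. Its average over the errors thus differs from its integral by $O_P(K^4n_0^{-1/2})=o_P(1)$, again uniformly. Consequently,

$$\int(\hat\ell-\ell)^2\,dF\le\inf_{\phi\in\mathscr L_K}\int(\phi-\ell)^2\,dF+o_P(1).$$

The sets $\mathscr L_K$ increase to a linear space. If $g\in L_2(F)$ is orthogonal to this space, the Fourier transform of $g\,dF$ vanishes on a dense set, and so $g=0$. The infimum therefore tends to zero. □

PROOF OF PROPOSITION 3.6. Condition on the first three subsamples. Let $r_*=\varrho+\Delta$ be the mean of the copies $r^i$, and let $\kappa(z,z')$ be their covariance function. By (B1), $r_*^2\le C_0$ and $|\kappa|\le C_0$. By (B2), applied conditionally on $r^1$,

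$$\iint\kappa^2\,dG\,dG=E\langle r^1-r_*,r^2-r_*\rangle^2\le C_0^2/p. \tag{6.3}$$

Define $W_l$ like $U_l$, with $r^i-r_*$ in place of $r^i$. Then $\delta=\Delta+W_1$, and

$$U_i=\sum_{l\le i}\binom il r_*^{\,i-l}W_l,\qquad EW_l(z)W_{l'}(z')=\mathbf 1\{l=l'\}\binom bl^{-1}\kappa(z,z')^l. \tag{6.4}$$

The first identity gives

$$\phi^\#(y,z)=\sum_{l=0}^b\frac{(-1)^l}{l!}W_l(z)\sum_{i=0}^{b-l}\frac{(-r_*(z))^i}{i!}\phi^{(l+i)}(y).$$

The inner sum is a Taylor polynomial for $\phi^{(l)}(y-r_*(z))$. By (3.1), replacing each inner sum by this value causes a total error whose root mean square, for every $(y,z)$, is at most

$$\sum_{l=0}^b\frac{K^{b+2}C_0^{(b+1)/2}}{l!\,(b+1-l)!}\le K\Big(\frac{2eK\sqrt{C_0}}{b+1}\Big)^{b+1}\le\frac1n.$$

The last step holds because $K/b\to0$ and $b/\log n\to\infty$.

Let $R(x,z)=\phi^\#(\varrho(z)+x,z)-\phi(x)+\delta(z)\int\phi'\,dF$. Up to the error just bounded, $R=\sum_{l=0}^bc_lW_l$, where

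$$c_0=\phi(x-\Delta)-\phi(x)+\Delta\int\phi'\,dF,\qquad c_1=\int\phi'\,dF-\phi'(x-\Delta),$$

and $c_l=(-1)^l\phi^{(l)}(x-\Delta)/l!$ for $l\ge2$. From (3.1),

$$|c_0|\le2K^2|\Delta|,\qquad|c_l|\le\frac{2K^{l+1}}{l!}\quad(l\ge1),\qquad\Big|\int c_0\,dF\Big|\le K^3\Delta^2,\qquad\Big|\int c_1\,dF\Big|\le K^3|\Delta|.$$

Put $\rho=eC_0K^2/b$, which is negligible, and note that $l!\binom bl\ge(b!)^{l/b}\ge(b/e)^l$. The second identity in (6.4) gives

$$E\iint R^2\,dF\,dG\le C\Big(K^4\|\Delta\|^2+K^2\sum_{l\ge1}\rho^l+n^{-2}\Big),$$

which is negligible. By Chebyshev's inequality, applied given the fourth subsample, $\sqrt n\,(\mathbb P_N[wR]-\iint wR\,dF\,dG)$ is negligible.

It remains to bound this conditional mean. Its terms for different $l$ are orthogonal. We use (B2) for $l=1$, and (6.3) together with $|\kappa|^l\le C_0^{l-2}\kappa^2$ for $l\ge2$. This gives

$$E\Big(\iint wR\,dF\,dG\Big)^2\le C\Big(K^8\|\Delta\|^4+\frac{K^8\|\Delta\|^2}{bp}+\frac{K^4}p\sum_{l\ge2}\rho^l+\frac{K^2}{n^2}\Big).$$

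The third term is at most $CK^8/(b^2p)$. Since $n/(bp)\le2K$, the right side multiplied by $n$ is negligible. This proves the first assertion.

The second assertion follows from (3.3) and

$$E\big(\mathbb P_N[w\delta]\big)^2\le K^2\Big(\frac CN+\|\Delta\|^2+\frac{C_0}{bp}\Big).\qquad\square$$
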